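# LazyWL: Maximally Expressive Graph Neural Networks with Polylogarithmic Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

Historical embeddings scale graph neural networks (GNNs) by storing one embedding per node and layer. Matching the full Weisfeiler–Leman (WL) test on $n$ nodes takes $\Omega(n)$ layers, so storage and work become quadratic. We show that this cost is avoidable. For every fixed maximum degree, we construct a randomized, permutation-equivariant GNN that computes the stable WL coloring while each node changes its embedding only polylogarithmically often. The complete history of a node fits in polylogarithmically many bits, and a forward pass takes near-linear work in total. The network uses sum aggregation and ReLU layers, with no node identifiers or global readout. In contrast, every finite-precision GNN that follows the WL test round by round needs histories of $\Omega(n)$ bits, even on paths.

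## 1 Introduction

Message-passing GNNs distinguish at most the nodes that the *Weisfeiler–Leman* (WL) test distinguishes, and suitable GNNs attain this limit (Xu et al., 2019; Morris et al., 2019). Even embeddings of $O(\log n)$ bits suffice (Aamand et al., 2022). These constructions spend one layer on each round of the test. However, the test can take $n-1$ rounds (Kiefer & McKay, 2020), and already takes $\Omega(n)$ rounds on paths. They therefore compute $\Omega(n^2)$ embeddings on graphs with $O(n)$ edges.

*GNNAutoScale* (GAS) (Fey et al., 2021) was designed to reconcile expressiveness with scale. It replaces the embeddings of nodes outside a mini-batch by *historical embeddings* kept in offline storage. Fey et al. prove that WL expressiveness survives if the histories are sufficiently accurate. GPU memory then no longer grows with the graph, but offline storage and the work per epoch still grow linearly with depth. For the full WL test, both are quadratic.

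A sequential algorithm avoids this cost. When a color class splits, it lets the largest part keep its old name, so each node is renamed $O(\log n)$ times (Hopcroft, 1971; Cardon & Crochemore, 1982). A GNN cannot apply this rule directly. A node does not know the size of its class, or whether a change in its neighborhood has also reached the other members, which may be far away.

Here, we show that message passing can achieve a comparable saving. Our network, *LazyWL*, keeps a local upper bound on the size of each class, and uses it to decide which changes need to be forwarded. A counting argument shows that agreement among a set of *leaders* certifies that all these bounds are exact and that the coloring is stable.

For fixed maximum degree, LazyWL has depth $\tilde O(n)$, stores $\tilde O(n)$ bits over *all* nodes and layers, and is evaluated in $\tilde O(n)$ operations. Here $\tilde O$ hides polylogarithmic factors, and all three bounds are optimal up to such factors. For degrees $O(\log n)$, the bounds are $n^{1+o(1)}$. To our knowledge, this is the first maximally expressive GNN of near-linear total cost. The result concerns expressiveness: the weights are constructed, and we make no claim about learning them.

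## 2 Expressive GNNs via Lazy Histories

**Background.** For $2\le\Delta\le n$, let $\mathbb G(n,\Delta)$ be the set of undirected graphs with at most $n$ nodes, degrees at most $\Delta$, and node features $x_v\in\{0,\dots,n-1\}$. Graphs may be disconnected, which covers the comparison of several graphs. A GNN starts from an encoding $h_v^{(0)}$ of $x_v$ and computes

$$h_v^{(\ell)}=f^{(\ell)}\Big(h_v^{(\ell-1)},\{\!\{h_u^{(\ell-1)}\}\!\}_{u\in\mathcal N(v)}\Big),\qquad \ell=1,\dots,L. \tag{1}$$

We call the argument of $f^{(\ell)}$ the *input* of $v$ in layer $\ell$. The functions $f^{(\ell)}$ may be random, but all nodes use the same ones.

The WL colors are $c_v^{(0)}=x_v$ and $c_v^{(r+1)}=(c_v^{(r)},\{\!\{c_u^{(r)}\}\!\}_{u\in\mathcal N(v)})$. We write $u\sim v$ if $c_u^{(r)}=c_v^{(r)}$ for all $r$. The classes of $\sim$ form the *stable coloring*. A partition of the nodes is *equitable* if, for any classes $C$ and $C'$, all nodes of $C$ have equally many neighbors in $C'$.

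**Lazy Histories.** Node $v$ *changes* in layer $\ell$ if $h_v^{(\ell)}\ne h_v^{(\ell-1)}$. We call a GNN *$R$-lazy* if two conditions hold:

1. Each node changes at most $R$ times, whatever embeddings its neighbors present.
2. The layers form at most $R$ consecutive *stages*. Within a stage, whether a node changes depends on its input only, and not on the layer.

The history of a node can then be stored as a list of at most $R$ pairs of a layer and an embedding.

**Weights.** Let $N=2^k$ be the least power of two with $N\ge 2n\Delta$. Relative class sizes are bounded by *weights* from

$$\mathcal W=\{a/a' : a,a'\in\{1,\dots,N\},\ \text{no prime factor of } aa' \text{ exceeds }\Delta\}.$$

Let $\lceil q\rceil_{\mathcal W}$ be the least element of $\mathcal W$ that is at least $\min\{q,N\}$. Put $M=|\mathcal W|$, and let $p$ be the number of primes up to $\Delta$. Counting exponent vectors gives

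$$\Delta\le M\le\min\Big\{(2k+1)^p,\ \tbinom{k+p}{p}^2,\ N^2\Big\}. \tag{2}$$

We set $K=1+\lceil 8\ln(2n^2)\rceil$ and $R=K(10\Delta M+5)+3$.

**Tokens.** Each node stores a list of *tokens*, starting with $(0,x_v)$, and *holds* the last one. To *rename* in layer $\ell$, node $v$ appends the token

$$\big(\ell,\ \mathrm{Hash}_\ell(\text{input of } v)\big)$$

and sets its *record* $\rho(v)$ to the multiset of tokens its neighbors held in layer $\ell-1$. The maps $\mathrm{Hash}_\ell$ are independent, uniformly random affine maps over $\mathbb F_2$ with $b$ output bits. We write $t(v)$ for the layer of the latest renaming of $v$.

Each node also stores a weight $w(v)\in\mathcal W\cup\{\infty\}$, and is *awake* if this weight is finite. It is either *idle* or *busy*, and a busy node stores the layer $s(v)$ in which it became busy. Three flags, *renamed*, *lowered* and *finished*, last for one layer unless set again. Initially all nodes are idle, and all are *leaders*.

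For adjacent nodes $u$ and $v$, we use a current and a historical multiplicity:

- $m(v,u)$ is the number of neighbors of $v$ that hold the same token as $u$.
- $\bar m(u,v)$ is the multiplicity in $\rho(u)$ of the token that $v$ held in layer $t(u)-1$.

If $u$ is awake, then $v$ can compute from its input the *offer*

$$\Big\lceil w(u)\,\frac{\bar m(u,v)}{m(v,u)}\Big\rceil_{\mathcal W}. \tag{3}$$

In an equitable partition, this ratio of multiplicities is the ratio of the two class sizes.

**The LazyWL Network.** The network consists of $K$ *blocks*, each with three parts.

**(1) Opening.** In one layer, each leader renames, takes weight $1$, becomes busy, and sets the flags *renamed* and *lowered*. All other nodes take weight $\infty$.

**(2) Refinement.** In each of the next $10\Delta Mn$ layers, node $v$ renames if its input satisfies one of the following rules.

- **R1.** Some offer is smaller than $w(v)$.
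- **R2.** $v$ is awake, and its neighbors hold more distinct tokens than occur in $\rho(v)$.
- **R3.** $v$ is busy, and a neighbor has the flag *finished*.
- **R4.** $v$ has the flag *lowered*.

On renaming, $v$ replaces its weight by the minimum of its weight and all offers. It sets *renamed*, sets *lowered* if its weight decreased, and becomes busy if it was idle.

If no rule applies, $v$ *finishes* provided that it is busy, does not have the flag *renamed*, and has no busy neighbor $u$ with $s(u)>s(v)$. It then becomes idle and sets *finished*.

**(3) Selection.** Each leader computes a coin by applying a fresh random affine map over $\mathbb F_2$, with one output bit, to its token. Leaders with coin $1$ raise a signal. For $n$ layers, any node that sees a signal raises it too. In one further layer, leaders that have coin $0$ and the signal cease to be leaders, and coins and signals are cleared. Every component keeps at least one leader.

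After the last block, each leader takes its token as its *certificate*. For $n$ layers, a node without a certificate adopts the smallest one among its neighbors, if there is one. The output layer returns the held token and the certificate.

Finally, each node counts its changes. After $R-1$ changes it keeps its embedding until the output layer. It also keeps its embedding on malformed inputs.

## 3 History Size and Expressiveness

We first show that the histories of the usual constructions cannot be compressed in this way. All proofs are in the appendix.

**Proposition 1.** *Let $r=\lfloor n/4\rfloor\ge1$. Consider a random $L$-layer GNN with $D$-bit embeddings in which each node changes at most $R'$ times. Suppose that on each graph in $\mathbb G(n,2)$, with probability at least $1-1/n$, its outputs induce the same partition as $c^{(r)}$. Then*

$$R'\,(D+\log_2L+1)\ge r-2.$$

*The same bound holds for a deterministic GNN that computes the stable coloring.*

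A network with small histories must therefore use randomness, and must reach the stable coloring without reproducing the intermediate WL rounds.

We call a run of LazyWL *collision-free* if nodes that rename in the same layer with different inputs receive different tokens. In the next three lemmas, we fix a collision-free run on a graph with at most $2n$ nodes whose components lie in $\mathbb G(n,\Delta)$. We also fix one block, with leader set $\mathcal X$.

**Lemma 2.** *Each node renames or finishes at most $5\Delta M$ times in the block. At the end of refinement, all nodes are awake and idle, and no rule applies. Moreover, every $v\notin\mathcal X$ then has a neighbor $u$ with $t(u)>t(v)$.*

Thus, the final token of each non-leader has been recorded by a neighbor that renamed later. Following such neighbors leads to a leader.

For a token $\tau$ created in the block, let $V(\tau)$ be the set of nodes that ever hold it. They receive it together with a common weight $w(\tau)$.

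**Lemma 3.** *Every token $\tau$ created in the block satisfies $|V(\tau)|\le w(\tau)\,|\mathcal X|$.*

These bounds can be loose, and a node that receives a loose offer may ignore a change that it should have forwarded. The next lemma is the main step. It shows that any error that remains causes the leaders to disagree.

**Lemma 4.** *If all leaders hold the same token at the end of refinement, then two nodes hold the same token at that time if and only if they have the same stable color.*

If the leaders of a component disagree, selection removes at least half of them with probability at least $1/4$. Logarithmically many blocks therefore suffice.

**Theorem 5.** *For all $2\le\Delta\le n$ and a suitable $b=O(\log n)$, LazyWL is an $R$-lazy GNN with*

$$R=O(\Delta M\log n),$$

*depth $L=O(nR)$, and embeddings of $D=O(R\log n)$ bits. Each layer can be implemented by sum aggregation and ReLU networks of size polynomial in $R$. On every graph in $\mathbb G(n,\Delta)$, with probability at least $1-1/n$,*

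$$h_u^{(L)}=h_v^{(L)}\iff u\sim v\qquad\text{for all nodes } u,v.$$

*In particular, $R=O(\log^{p+1}n)$ for fixed $\Delta$, and $R=n^{o(1)}$ for $\Delta=O(\log n)$.*

For example, on graphs of degree at most four, each embedding changes $O(\log^3n)$ times, although the network has more than $n$ layers. With longer tokens, the same number of changes suffices to reproduce *any* GNN.

**Corollary 6.** *Run LazyWL with a suitable $b=O(n\Delta\log n)$, which leaves $R$ and $L$ unchanged. For every GNN $g$ of any depth and width, there is a map $\phi$, depending on $g$ and on the random maps of LazyWL, with the following property. On each graph in $\mathbb G(n,\Delta)$, with probability at least $1-1/n$, the output of $g$ at every node $v$ equals $\phi(h_v^{(L)})$.*

## 4 Related Work

Historical embeddings were introduced by Chen et al. (2018) and extended to general message passing by Fey et al. (2021). Shi et al. (2023) add histories for the backward pass. These methods store an entry for every node and layer.

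The closest result on expressiveness is that of Aamand et al. (2022), who simulate each WL round by a network of polylogarithmic size. We adopt their use of a shared random hash function per layer. Rosenbluth & Grohe (2025) show that recurrent GNNs compute all computable WL-invariant node functions with polynomial overhead. Both works construct the colors round by round.

Sequential refinement takes $O((|\mathcal V|+|\mathcal E|)\log|\mathcal V|)$ time (Cardon & Crochemore, 1982; Paige & Tarjan, 1987; Berkholz et al., 2017), and Biondi et al. (2026) give a batched GPU algorithm. These algorithms have global access to the partition. The idea of charging a renaming to a decrease in class size is due to Hopcroft (1971).

Equation (1) also describes a synchronous anonymous network, in which a node needs to transmit only when it changes. Attiya et al. (1988) showed that $O(n\log n)$ messages suffice for every computable function on a synchronous anonymous ring. For general networks, Kranakis et al. (1994) gave a bound of $O(n^3\delta\Delta^2\log n)$ bits, where $\delta$ is the diameter. Both results are deterministic. Corollary 6 gives $\tilde O(n)$ messages on every bounded-degree topology, using shared randomness and allowing a small error. For the stable coloring, Theorem 5 gives $\tilde O(n)$ bits.

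We borrow two further ideas from distributed computing. The busy and idle states adapt the termination detection of Dijkstra & Scholten (1980). Class sizes relative to a leader are deduced from edge counts by Di Luna & Viglietta (2022). The preprint arXiv:2612.40541 also tracks such ratios, and splits classes in up to linearly many phases of global flooding. Our contribution is to use unverified size bounds to suppress updates, and to certify all of them at once by Lemma 4.

## 5 Running LazyWL in GAS

For a mini-batch $\mathcal B$, GAS evaluates Equation (1) at all $v\in\mathcal B$ in all layers. It reads the embeddings of other nodes from their histories, except that layer $0$ comes from the features. It then overwrites the histories of $\mathcal B$. An *epoch* is any sequence of batches that covers all nodes.

**Corollary 7.** *For the network of Theorem 5:*

1. *The history of a node, over all layers, occupies $O(R^2\log n)$ bits at all times.*
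2. *A mini-batch $\mathcal B$ takes at most $(\Delta+2)R\,|\mathcal B|$ evaluations of a layer function at a single node. An exact forward pass takes at most $(\Delta+2)Rn$.*
3. *From arbitrary initial histories in list form, and for any choice and order of batches, all histories are exact after $L$ epochs and remain so.*

Item 3 needs no bound on staleness. It follows from a known induction over layers (Awerbuch & Varghese, 1991; Chen et al., 2018). What is new is that the histories stay small throughout. The exact pass in item 2 accesses one neighborhood at a time, so it too needs very little GPU memory.

## 6 Conclusion and Future Work

On bounded-degree graphs, message passing reaches the full power of the WL test with near-linear total work and storage. Almost every embedding can be taken unchanged from the preceding layer, provided that the network skips the intermediate WL colorings.

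We have not settled the case of unrestricted degrees, and the exponent of the logarithm in our bound grows with $\Delta$. The reason is that a weight may decrease many times by factors close to one. It remains open whether $\mathrm{poly}(\Delta,\log n)$ changes suffice, and whether lazy networks can be obtained by training.

# Appendix

## A Proofs

We use two standard facts, both immediate by induction.

- **(F1)** If $u\sim v$, then every GNN gives $u$ and $v$ equal embeddings in every layer.
- **(F2)** If a partition is equitable and features are constant on its classes, then $u\sim v$ for any two nodes in one class.

An input contains the node's token list. Hence collision-free runs have one more property.

- **(F3)** Nodes that receive the same token receive the same record and weight with it. They have the same feature and held equal tokens in all earlier layers. In particular, the partition by held tokens only becomes finer over time.

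### Proof of Proposition 1

For $x\in\{0,1\}^r$, let $P(x)$ be the path $a_r,\dots,a_1,b_1,\dots,b_r$, where $a_j$ has feature $x_j$ and each $b_j$ has feature $2$. Let $o_i(x)$ be the output at $b_{r+1-i}$. This node has distance $r-i+j$ from $a_j$.

Its color $c^{(r)}$ is the same in $P(x)$ and $P(y)$ exactly when $x$ and $y$ agree in their first $i$ bits. Indeed, later bits are at distance greater than $r$. If instead the first difference is at $j\le i$, then the numbers of walks of length $r-i+j$ from this node to nodes of feature $1$ differ by one. The color $c^{(r)}$ determines this number.

Put $y^i=x_1\cdots x_{i-1}0\cdots0$. Apply the hypothesis to the disjoint unions of $P(x)$ and $P(y^i)$, each of which has $4r\le n$ nodes. With probability at least $1-r/n\ge3/4$,

$$x_i=0\iff o_i(x)=o_i(y^i)\qquad\text{for all } i. \tag{4}$$

Fix the randomness so that (4) holds for at least $2^{r-1}$ strings $x$. Each such string can be recovered bit by bit from $o_1(x),\dots,o_r(x)$. These outputs are determined by the history of $a_1$, including layer $0$. There are at most $2(1+L2^D)^{R'}$ such histories, which gives the bound.

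For a deterministic GNN that computes the stable coloring, the $2^r$ values $o_r(x)$ are distinct, and the same count applies. ∎

### Proof of Lemma 2

For now, ignore the cap on changes and let refinement continue indefinitely, without collisions. Both conventions are justified below. Note that a node is awake exactly when it has renamed in the current block.

*Number of events.* An *event* is a renaming or a finishing. The weight of a node never increases after the opening, so the opening and R1 together account for at most $M$ of its renamings. Hence R4 also accounts for at most $M$. By (F3), the number of distinct tokens in its record never decreases, so R2 applies fewer than $\Delta\le M$ times.

A node becomes busy only through the opening, R1 or R2. It thus finishes at most $2M$ times, and R3 applies at most $2\Delta M$ times at each node. Altogether, a node has at most $5M+2\Delta M\le5\Delta M$ events.

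*An idle node is activated by a neighbor.* Suppose that $v$ is idle in layer $\ell$ and renames in refinement layer $\ell+1$. We claim that a neighbor renamed in layer $\ell$.

Only R1 or R2 can apply to $v$. If $\ell$ is the opening, then $v$ is not awake, so it received an offer from a leader. Otherwise, $v$ did not rename in layer $\ell$, so R1 and R2 failed on its previous input. These rules depend only on tokens, records and weights, which change only by renaming. The claim follows.

*Termination.* By the claim, once all nodes of a component are idle, it has no further event. Otherwise, choose a busy node $v$ of the component with largest $s(v)$. If the next layer has no event in the component, then $v$ loses any flag *renamed*, and it renames or finishes in the layer after that.

Consecutive events are thus at most two layers apart. A component has at most $5\Delta Mn$ events, including one at the opening. So all events have occurred, and all flags are cleared, within the $10\Delta Mn$ refinement layers. Since R1 no longer applies and every component has a leader, all nodes are awake.

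*A later neighbor.* Let $v\notin\mathcal X$ become busy for the last time in layer $\ell+1$. By the claim, a neighbor $u$ renamed in layer $\ell$. Its flag keeps $u$ busy in layer $\ell+1$, and $s(u)\le\ell<s(v)$. So $u$ cannot finish while it sees $v$ busy. It is therefore still busy in the layer in which $v$ finishes, and renames in the next layer by R3. Thus $t(u)>t(v)$ at the end.

*The cap.* Each event causes at most two changes, including the clearing of flags. Opening and selection add at most four changes per block, and the certificate adds one. The total is at most $K(10\Delta M+4)+1<R-1$. This count also applies to any collision-free initial part of a run, so the cap is never reached before a collision. ∎

### Proof of Lemma 3

We use induction on the layer in which $\tau$ is created. At the opening, $V(\tau)\subseteq\mathcal X$ and $w(\tau)=1$.

Suppose that $\tau$ is created without lowering the weight. By (F3), its holders share a previous token $\tau'$, which was created in this block. Then $V(\tau)\subseteq V(\tau')$ and $w(\tau)=w(\tau')$.

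Otherwise, $w(\tau)=\lceil w(\sigma)e/d\rceil_{\mathcal W}$ is an offer from a neighbor with token $\sigma$, where $e$ and $d$ are the historical and current multiplicities in (3). All nodes of $V(\tau)$ have the same input, so each has at least $d$ neighbors in $V(\sigma)$. In the layer before $\sigma$ was created, they all held one token, which occurs $e$ times in the record belonging to $\sigma$. So each node of $V(\sigma)$ has at most $e$ neighbors in $V(\tau)$. Counting adjacent pairs gives

$$d\,|V(\tau)|\le e\,|V(\sigma)|\le e\,w(\sigma)\,|\mathcal X|.$$

Also $|V(\tau)|\le 2n\le N|\mathcal X|$. Together these give $|V(\tau)|\le w(\tau)|\mathcal X|$. ∎

### Proof of Lemma 4

All quantities refer to the end of refinement. Let $\tau_v$ be the token held by $v$, and let $C(v)\subseteq V(\tau_v)$ be the set of nodes that hold it at that time.

Since R2 fails at $u$, the partition of $\mathcal N(u)$ by tokens has no more parts than it had in layer $t(u)-1$. By (F3), the two partitions are equal. Thus, for every edge,

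$$\bar m(u,v)=m(u,v). \tag{5}$$

All nodes of $C(u)$ held the same token in layer $t(v)-1$, and by (5) this token occurs $m(v,u)$ times in $\rho(v)$. Every node of $V(\tau_v)$ received this record. Therefore, for adjacent $u$ and $v$,

$$\text{every node of } V(\tau_v)\text{ has at most } m(v,u)\text{ neighbors in } C(u). \tag{6}$$

Lemma 3 gives $|C(v)|\le w(v)|\mathcal X|$. Call $v$ *full* if equality holds. A leader $v$ is full, because $C(v)\supseteq\mathcal X$ by hypothesis and $w(v)\le1$.

*Step 1: offers from full nodes are not rounded.* Let $u$ be full. Then $w(u)=|C(u)|/|\mathcal X|$. In lowest terms, the numerator and denominator of this fraction are at most $2n$. They have no prime factor above $\Delta$, since $w(u)\in\mathcal W$. As $N\ge2n\Delta$, it follows that $w(u)\,m(u,v)/m(v,u)\in\mathcal W$ for every neighbor $v$. Since R1 fails at $v$, we obtain

$$w(v)\,m(v,u)\le w(u)\,m(u,v)\qquad\text{whenever } u\text{ is full.} \tag{7}$$

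*Step 2: every node is full.* Suppose not, and choose a node $v$ that is not full and has largest $t(v)$. It is not a leader. By Lemma 2, it has a neighbor $u$ with $t(u)>t(v)$, and this neighbor is full. Put $e=m(u,v)$ and $d=m(v,u)$.

Call a pair $(u',z)$ *marked* if $u'\in C(u)$ and $z$ is a neighbor of $u'$ that held $\tau_v$ in layer $t(u)-1$. The node $v$ held $\tau_v$ in that layer, so $\tau_v$ occurs $e$ times in $\rho(u)$ by (5). All nodes of $C(u)$ have this record, so there are exactly $e|C(u)|$ marked pairs. Using (6), Lemma 3 and (7) in turn,

$$e\,|C(u)|\le d\,|V(\tau_v)|\le d\,w(v)\,|\mathcal X|\le e\,w(u)\,|\mathcal X|=e\,|C(u)|.$$

Equality holds throughout. Hence $|V(\tau_v)|=w(v)|\mathcal X|$ and $d\,w(v)=e\,w(u)$. Moreover, every $z\in V(\tau_v)$ has exactly $d$ neighbors in $C(u)$, and each forms a marked pair with it.

Since $v$ is not full, there is a node $z\in V(\tau_v)\setminus C(v)$. It renamed after receiving $\tau_v$, so $t(z)>t(v)$ and $z$ is full. Take a marked pair $(u',z)$. Then $m(z,u')=d$, and $m(u',z)=e$ by (5). Applying (7) to the full node $z$ gives

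$$d\,w(z)\ge e\,w(u')=e\,w(u)=d\,w(v).$$

Consequently, $|C(z)|=w(z)|\mathcal X|\ge|V(\tau_v)|$. But (F3) gives $C(z)\subseteq V(\tau_v)\setminus\{v\}$, a contradiction.

*Step 3: the partition is equitable.* Take an edge $uv$ with $t(u)\ge t(v)$, and again put $e=m(u,v)$ and $d=m(v,u)$. Let $\sigma$ be the token that $v$ held in layer $t(u)-1$. It is either $\tau_v$ or the token just before it.

By R4, the last renaming of $v$ was not the opening and did not lower its weight. In both cases, $\sigma$ was therefore created in this block, and $w(\sigma)=w(v)$. All nodes of $C(v)$ held $\sigma$ in layer $t(u)-1$. No other node did, because

$$|V(\sigma)|\le w(v)\,|\mathcal X|=|C(v)|.$$

The token $\sigma$ occurs $e$ times in $\rho(u)$, so each node of $C(u)$ has exactly $e$ neighbors in $C(v)$.

Conversely, each node of $C(v)$ has at most $d$ neighbors in $C(u)$ by (6). The number of adjacent pairs is $e|C(u)|$, which is at least $d|C(v)|$ by (7). So each node of $C(v)$ has exactly $d$ such neighbors. This covers every pair of classes joined by an edge, including $C(u)=C(v)$.

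By (F2) and (F3), equal tokens imply equal stable colors. The converse is (F1). ∎

### Proof of Theorem 5

*Resources.* Each block has five stages: opening, refinement, coin, signal and removal of leaders. Three more stages produce the certificates and the output. Within a stage, the layer index and the hash function affect the value of a new token, but not whether a node changes. Together with the cap, this shows that the network is $R$-lazy.

The depth is $L=O(K\Delta Mn)=O(nR)$, which is polynomial in $n$ by (2). Set $b=\lceil\log_2(Ln^3)\rceil=O(\log n)$. An embedding consists of $O(R)$ tokens and $O(\log n)$ further bits. Appendix B implements the layers.

For fixed $\Delta$, (2) gives $M=O(\log^pn)$. For $\Delta=O(\log n)$, we have $p=o(k)$, so $M\le\binom{k+p}{p}^2=2^{o(k)}=n^{o(1)}$.

*Collisions.* The inputs in layer $\ell$ are independent of $\mathrm{Hash}_\ell$. Two distinct inputs collide with probability $2^{-b}$. The run therefore has a collision with probability at most $L\binom n2 2^{-b}\le1/(2n)$.

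*Leaders.* Say that a block *succeeds* in a component if all leaders of that component hold the same token at the end of refinement. In a collision-free run, Lemma 4 then shows that they have the same stable color. By (F1), all later blocks succeed in that component as well.

Suppose that a block fails in a component, and that no collision has occurred so far. Two leaders hold different tokens, so the coins are not all equal with probability at least $1/2$. Flipping the constant term of the affine map exchanges the two coin values. With probability at least $1/4$, the set of leaders with coin $1$ is therefore nonempty and contains at most half of the leaders. In that case all others are removed. So the expected number of leaders shrinks by a factor of $7/8$ or better.

Let $Z_j$ be the number of leaders at the start of block $j$ in components where all earlier blocks failed. Set $Z_j=0$ if a collision has occurred by then. We have $Z_1\le n$ and $\mathbb E Z_{j+1}\le\frac78\mathbb E Z_j$, so

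$$\Pr[Z_K\ge1]\le n\,(7/8)^{K-1}\le\frac1{2n}.$$

Thus, with probability at least $1-1/n$, the run is collision-free and block $K$ succeeds in every component.

*Outputs.* On this event, the certificate of a node is the common token of the leaders of block $K$ in its component. Suppose that $u$ and $v$ have equal outputs. Then all leaders in the union of their components hold the same token. Components do not interact, so Lemma 4 applies to this union and gives $u\sim v$. The converse is (F1). ∎

### Proof of Corollary 6

Up to isomorphism, $\mathbb G(n,\Delta)$ contains $2^{O(n\Delta\log n)}$ graphs. By a union bound, we can choose $b=O(n\Delta\log n)$ so that, with probability at least $1-1/(2n)$, the runs on all disjoint unions of two such graphs are collision-free. If this fails, define $\phi$ arbitrarily.

Otherwise, call a graph *good* if block $K$ succeeds in all its components. Let $u$ and $v$ be nodes of good graphs with equal outputs. The union of their components has at most $2n$ nodes, so Lemma 4 gives $u\sim v$ as above. By (F1), $g$ has equal outputs at $u$ and $v$. This defines $\phi$ consistently on all good graphs. By the bound on $Z_K$, a fixed graph has a collision-free run without being good with probability at most $1/(2n)$. ∎

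### Proof of Corollary 7

A history has at most $R$ entries of $D+O(\log L)$ bits. This holds for any neighboring histories, which proves item 1.

For item 2, process the layers in increasing order. Suppose that layers $\ell$ and $\ell+1$ lie in one stage, and that neither $v$ nor a neighbor changes in layer $\ell$. Then $v$ has the same input in both layers, so it does not change in layer $\ell+1$ either. It thus suffices to evaluate $v$ at the start of each stage and after each change of $v$ or a neighbor. These are at most $R+(\Delta+1)R$ layers, and a priority queue finds them with logarithmic overhead. Taking all nodes as the batch gives the exact pass.

For item 3, suppose that all histories are exact in layers $0,\dots,j$. Every subsequent batch then computes exact embeddings in layers $1,\dots,j+1$. After one more epoch, all histories are exact up to layer $j+1$, and they remain so. Layer $0$ is exact from the start. ∎

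## B GNN Operator

Read the embedding of $u$ as an integer $z_u\in\{1,\dots,2^D\}$. The message of $u$ consists of the binary digits of $z_u^0,z_u^1,\dots,z_u^\Delta$, one digit per coordinate.

The sum of the messages received by $v$ has entries in $\{0,\dots,\Delta\}$. It determines the degree of $v$ and the power sums $\sum_{u\in\mathcal N(v)}z_u^i$ for $i\le\Delta$. Newton's identities give the polynomial $\prod_{u\in\mathcal N(v)}(Z-z_u)$. Polynomials over $\mathbb Q$ can be factored in polynomial time (Lenstra et al., 1982), so the multiset of neighboring embeddings can be recovered in time polynomial in $D$ and $\Delta$.

The remaining operations of a layer are comparisons, affine maps over $\mathbb F_2$, and a search in $\mathcal W$. Both the message function and the update function therefore have Boolean circuits of size polynomial in $R$.

ReLU networks evaluate these circuits exactly. For bits $y$ and $y'$, we have $\neg y=1-y$ and $y\wedge y'=\mathrm{ReLU}(y+y'-1)$. An aggregated entry $s$ is converted to bits by $\mathbf 1[s\ge i]=\mathrm{ReLU}(s-i+1)-\mathrm{ReLU}(s-i)$.
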